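# Bounding individual treatment effects in completely randomized experiments with too many covariates to learn from

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized experiment identifies the fraction of units harmed, or the variance of the individual effects, only up to bounds. Covariates tighten these bounds. However, existing model-free methods are guaranteed to reach the sharp bound only when an outcome model is estimated consistently, which dense models do not allow once the dimension $p$ is comparable to the sample size $n$. We show that learning the model is unnecessary. For i.i.d. units with bounded outcomes, we construct a lower bound that is asymptotically valid uniformly over all distributions and dimensions. It converges to the sharp bound if $p\le n^{1+o(1)}$, the covariates are sub-Gaussian, and the outcomes depend on them continuously through finitely many regression indices. For standard Gaussian covariates and finitely valued outcomes following a nondegenerate multi-index model, we also determine the best valid bound in higher dimensions. If $p=n^{\gamma+o(1)}$ with $1+\frac1{2j+2}<\gamma<1+\frac1{2j}$, it is the value of a moment problem of order $2j$, and the same procedure attains it. Random sampling of the units is essential: in such models with random coefficients, a bound that is valid over the randomization alone gains nothing from the covariates when $p/n\to\infty$.

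## 1. Introduction

Each unit of an experiment reveals one of its two potential outcomes. Features of their joint distribution are therefore only partially identified. Examples are the fraction of units harmed by the treatment (Heckman, Smith and Clements, 1997; Fan and Park, 2010; Kallus, 2022) and the variance of the individual effects. The latter is the term that makes Neyman's standard error conservative (Aronow, Green and Lee, 2014; Ding, Feller and Miratrix, 2019).

Conditioning on covariates can narrow the bounds considerably. Ji, Lei and Spector (2023) showed how to do so without trusting a model. They fit an outcome model, convert it to a feasible solution of a dual transport problem, and evaluate that solution on held-out units. A poor fit leaves their bound valid but makes it loose. Without sparsity, an inconsistent fit is unavoidable when $p$ is of the order of $n$.

Lu, Yang and Wang (2023) studied regression adjustment in this regime, and their variance estimator suggests another route. It uses the sum $\sum_{i\ne j}H_{ij}Y_i(1)Y_j(0)$ of centered outcomes, where $H$ is the hat matrix. This sum involves both potential outcomes, yet it is estimable, because two different units can be in different arms. In this way they certify part of the variance of the individual effects without a consistent estimate of any regression vector.

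In this paper, we determine how far this idea reaches when the units are randomly sampled. Under an index model, sums over larger configurations of distinct units recover the entire sharp bound, for every continuous cost. This remains so for $n\ll p\le n^{1+o(1)}$, where the span of the observed covariates contains a vanishing fraction of a typical regression vector. Validity requires no assumption on the distribution beyond bounded outcomes. For Gaussian covariates and larger $p$, the best valid bound descends a staircase, and it equals the covariate-free bound beyond $p=n^{3/2}$.

We use the following notation. The Euclidean norm is $|\cdot|$, and the operator norm is $\|\cdot\|$. For a random vector $V$, $\|V\|_{\psi_2}$ is the largest sub-Gaussian norm of $a^\top V$ over unit vectors $a$. Constants $C$ may change from line to line and do not depend on $n$ or $p$.

### 1.1. Framework, literature review and overview of contributions

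The units $(X_i,Y_i(1),Y_i(0))$, $i\le n$, are i.i.d. from a law $P$ on $\mathbb R^p\times\mathcal Y^2$, where $\mathcal Y\subset\mathbb R$ is a fixed compact set. Both $P$ and $p$ may depend on $n$. Independently of the units, a uniformly random set of $n_1$ of them receives $Z_i=1$, and the other $n_0$ receive $Z_i=0$. We observe $X_i$, $Z_i$ and $Y_i=Y_i(Z_i)$.

Fix a continuous cost $c$ on $\mathcal Y^2$. The target is
$$\theta(P):=\mathbb E\,c(Y(1),Y(0)).$$
For finite $\mathcal Y$, the cost $1\{y_1<y_0\}$ gives the fraction harmed. Upper bounds follow by changing the sign of $c$. Let $\mathrm{OT}(\mu_1,\mu_0)$ be the smallest expected cost over couplings of $\mu_1$ and $\mu_0$, and let $P_z(\cdot\mid X)$ be the law of $Y(z)$ given $X$. The sharp lower bound is
$$\theta^*(P):=\mathbb E\,\mathrm{OT}\big(P_1(\cdot\mid X),P_0(\cdot\mid X)\big)\le\theta(P).$$

**Definition 1.** A statistic $\tilde\theta$ is *valid at level $a$* if
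$$\limsup_n\,\sup_P\,\mathbb P\{\tilde\theta>\theta(P)\}\le a.$$
It is *randomization valid at level $a$* if
$$\limsup_n\,\sup\,\mathbb P_Z\Big\{\tilde\theta>\frac1n\sum_ic(Y_i(1),Y_i(0))\Big\}\le a,$$
where the supremum is over all fixed covariates and potential outcomes.

Some functionals of a regression are known to be estimable when the regression is not. See Robins et al. (2008), Dicker (2014), Kong and Valiant (2018), and Chen, Liu and Mukherjee (2024). The closest results are those of Kong, Brunskill and Valiant (2020) and Lee et al. (2023). They estimate the value of an optimal policy from fewer observations than covariates, the latter by polynomial approximation. For binary outcomes, that value determines the sharp bound on the fraction harmed. Their guarantees assume a linear outcome model and restrict the covariate distribution. We allow unknown links and general costs, require validity under every distribution, and find the exact optimum under that requirement.

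Several of our tools have precedents. Estimable polynomial bounds appear in Lee and Weidner (2021). Sandwiching polynomials are used in testable learning (Gollakota, Klivans and Kothari, 2023), and tree expansions in the analysis of iterative algorithms (Bayati, Lelarge and Montanari, 2015). Our converse uses the duality between polynomial approximation and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011), and hidden non-Gaussian directions as in Diakonikolas, Kane and Stewart (2017). It has to compare two distributions that may both be far from the null. We do this through high-order scores of a spiked Wishart matrix.

Section 2 constructs the bound and states its validity. Section 3 gives its sharpness and an application to the average treatment effect. Section 4 describes the staircase, and Section 5 treats randomization validity. Section 6 discusses the assumptions, and Section 7 concludes. All proofs are in the Supplement.

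## 2. A lower bound that fits no regression

We evaluate a dual solution at population regression indices, without ever estimating those indices consistently.

A *program* is a finite sequence $(z_j,s_j,I_j)$, $j\le J$. Here $z_j\in\{0,1\}$, $s_j\in C(\mathcal Y)$, and $I_j$ is a possibly empty multiset from $\{1,\dots,j-1\}$. When the expectations exist, the program defines linear functions $h_j$, with sizes $e_j$, by
$$h_j(x):=\mathbb E\Big[(x^\top X)\,s_j(Y(z_j))\prod_{l\in I_j}h_l(X)\Big],\qquad e_j:=1+\sum_{l\in I_j}e_l. \tag{1}$$

A *certificate* is a program together with two polynomials
$$f_z(h,y)=\sum_{I\in\mathcal I}s_{z,I}(y)\prod_{l\in I}h_l,\qquad s_{z,I}\in C(\mathcal Y),$$
where $\mathcal I$ is a finite family of multisets, such that
$$f_1(h,y_1)+f_0(h,y_0)\le c(y_1,y_0)\quad\text{for all }h\in\mathbb R^J,\ y_1,y_0\in\mathcal Y. \tag{2}$$
Its *size* is $e:=\max_{I\in\mathcal I}\sum_{l\in I}e_l$. Its *value* is
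$$\Psi(P):=\sum_z\mathbb E f_z(h(X),Y(z)).$$
By (2), $\Psi(P)\le\theta^*(P)$. The same is true if $h$ is replaced by any bounded function of $X$.

To estimate the value, put
$$\bar p:=\max(p,n),\qquad m:=\lfloor n/\log^3n\rfloor,\qquad A:=\sqrt{\bar p}\,\log n,\qquad \kappa:=\frac{A^2\log n}{m}.$$
Thus $\kappa$ is $\bar p/n$ up to logarithms. Let $k(x,x')$ be $x^\top x'$ clipped to $[-A,A]$. Divide each arm into blocks of $m$ units. Every average below uses a new block.

**Step 1.** Form the $m\times m$ matrix $\Gamma=(k(X_i,X_{i'}))$, with $i$ and $i'$ ranging over two blocks. If $\|\Gamma\|>m\sqrt\kappa$, return $L=-\infty$.

**Step 2.** For $j=1,\dots,J$ in turn, define a *copy* of $G_j$ by
$$G_j(x):=\frac1m\sum_{i}k(x,X_i)\,s_j(Y_i)\prod_{l\in I_j}w_l(X_i)G_l(X_i). \tag{3}$$
The sum is over a block of arm $z_j$, and each factor $G_l$ is a new copy. Take $2\lceil\log^2n\rceil+1$ copies of $G_j$. Let $w_j(x)=1$ if their median at $x$ is at most $2\kappa^{e_j/2}$ in absolute value, and let $w_j(x)=0$ otherwise.

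**Step 3.** With new copies, and a block of arm $z$ for each pair $(z,I)$, return
$$L:=\hat\Psi-\sqrt{\kappa^e/m}\,\log n,\qquad \hat\Psi:=\sum_{z,I}\frac1m\sum_i s_{z,I}(Y_i)\prod_{l\in I}w_l(X_i)G_l(X_i).$$

A certificate needs $O(\log^2n)$ blocks and polynomial time. If there are too few blocks, set $L=-\infty$. A single $G_j(x)$ may be almost pure noise. Its errors at different points $x$ are nearly uncorrelated, however, and they average out in Step 3.

There are countably many shapes $((z_j,I_j)_j,\mathcal I)$. The certificates of one shape form a separable metric space under the supremum distance between their coefficient functions. Fix a list of certificates that is dense within every shape, and let $L_1,L_2,\dots$ be their outputs on the same data. Our bound is
$$\hat\theta:=\max\{\min c,\ L_1,\dots,L_{N_n}\}.$$

**Assumption 1.** The ratio $n_1/n$ converges to a number in $(0,1)$.

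**Theorem 1.** *Under Assumption 1, if $N_n\to\infty$ slowly enough, then*
$$\sup_p\,\sup_P\ \mathbb P\{\hat\theta>\theta^*(P)\}\to0 .$$
*The permitted growth of $N_n$ depends only on the list and the arm sizes.*

We fix such a sequence $N_n$ from now on. Theorem 1 places no moment condition on the covariates.

## 3. Sharpness with moderately high-dimensional covariates

The next two assumptions are used for sharpness only.

**Assumption 2.** For constants $\sigma$ and $C$, we have $\|X\|_{\psi_2}\le\sigma$ and $p\le n^C$.

**Assumption 3.** There are a fixed integer $d$ and, for $l\le d$, fixed $z_l\in\{0,1\}$, $s_l\in C(\mathcal Y)$ and $\phi_l\in C^2(\mathbb R)$ with $0<\phi_l''\le1$, such that the following hold.

1. The working loss $b\mapsto\mathbb E[\phi_l(b^\top X)-s_l(Y(z_l))\,b^\top X]$ has a minimizer $\beta_l$ with $|\beta_l|\le C$.
2. For some $d\times d$ matrix $M_n$ with $\|M_n\|\le C$, the index $U:=M_n(\beta_l^\top X)_{l\le d}$ satisfies $P_z(\cdot\mid X)=Q_z(\cdot\mid U)$. Here $u\mapsto Q_z(\cdot\mid u)$ is fixed and weakly continuous.

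None of these objects needs to be known, and the $\beta_l$ may be dense.

**Theorem 2.** *Under Assumptions 1–3, if $\limsup_n\log p/\log n\le1$, then $\hat\theta-\theta^*(P)\to0$ in probability.*

This covers $p/n\to\alpha$ for every finite $\alpha$, and also $p=n\log^Cn$.

### 3.1. Consequence for the average treatment effect

Take $c=(y_1-y_0)^2$ and $p<n$. Suppose that the sampled populations almost surely satisfy the conditions of Theorem 2 of Lu, Yang and Wang (2023). Their debiased estimator of the sample average effect is then asymptotically normal with variance $\sigma_{\rm hd}^2/n$. Their Corollary 2 provides a statistic equal to $\sigma^2_{\rm hd}+S_\tau^2+o_{\mathbb P}(1)$, where $S_\tau^2$ is the sample variance of the individual effects.

Let $\hat\tau$ be the difference in means. Since $S_\tau^2=\theta(P)-\hat\tau^2+o_{\mathbb P}(1)$, subtracting $\hat\theta-\hat\tau^2$ from their statistic gives
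$$\sigma_{\rm hd}^2+\theta(P)-\hat\theta+o_{\mathbb P}(1).$$
By Theorem 1, this is still asymptotically conservative. Under the conditions of Theorem 2, its inflation is $\theta(P)-\theta^*(P)+o_{\mathbb P}(1)$. This is the inflation that would remain if the conditional laws were known. It vanishes when the potential outcomes are comonotone given $X$.

## 4. The best valid bound in higher dimensions

**Assumption 4.** The set $\mathcal Y$ is finite and $X\sim\mathcal N(0,I_p)$. For a $p\times d$ matrix $B$ with orthonormal columns, $U=B^\top X$ satisfies $P_z(y\mid X)=Q_z(y\mid U)$. The integer $d$ is fixed, and the functions $Q_z(y\mid\cdot)$ are fixed, continuous and positive. The vectors $\mathbb E[U\,1\{Y(z)=y\}]$, over all $z$ and $y$, span $\mathbb R^d$.

Write $\theta_\infty$ for $\theta^*(P)$ in this model. For $K\ge0$, define
$$\theta_K:=\inf\ \mathbb E\,c(Y'(1),Y'(0)).$$
The infimum is over all laws of $(U',Y'(1),Y'(0))$ such that
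$$\mathbb E[q(U')1\{Y'(z)=y\}]=\mathbb E[q(U)1\{Y(z)=y\}] \tag{4}$$
for all $z$, all $y$, and all polynomials $q$ of degree at most $K$.

**Proposition 1.** *Under Assumption 4, $\theta_0$ is the sharp bound without covariates, $\theta_{2j+1}=\theta_{2j}$, and $\theta_K\uparrow\theta_\infty$. Suppose also that $\mathcal Y=\{0,1\}$, $c=1\{y_1<y_0\}$, and $Q_1(1\mid\cdot)-Q_0(1\mid\cdot)$ takes both signs. Then $\theta_K<\theta_\infty$ for every $K$.*

**Theorem 3.** *Suppose that Assumptions 1 and 4 hold and that $\log p/\log n\to\gamma$, where*
$$1+\frac1{2j+2}<\gamma<1+\frac1{2j}$$
*for an integer $j\ge0$. For $j=0$, read the upper limit as $\infty$.*

1. *$\hat\theta\to\theta_{2j}$ in probability, uniformly in $B$.*
2. *If $\tilde\theta$ is valid at level $a$ and $B$ is drawn uniformly, then for every $\varepsilon>0$,*
$$\limsup_n\mathbb P(\tilde\theta>\theta_{2j}+\varepsilon)\le a.$$

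Part 2 allows $\tilde\theta$ to use unlimited computation and to be tailored to $Q_1$ and $Q_0$. In the second case of Proposition 1, the optimum jumps infinitely often as $\gamma\downarrow1$.

**Example.** Let $d=1$, $Q_1(1\mid u)=\Phi(u)$ and $Q_0(1\mid u)=\Phi(-u)$, where $\Phi$ is the normal distribution function. The best valid lower bound on the fraction harmed is as follows.

| Exponent | Best bound |
|---|---|
| $\gamma\le1$ | $1/4$ |
| $1<\gamma<5/4$, away from the transitions | $\theta_4,\theta_6,\dots$, each below $1/4$ |
| $5/4<\gamma<3/2$ | $1/(2\pi)$ |
| $\gamma>3/2$ | $0$ |

Indeed, $\theta_\infty=\mathbb E(1-2\Phi(U))_+=1/4$. For $K=2$, the effect $\tau'=Y'(1)-Y'(0)$ satisfies $\mathbb E\tau'=0$ and $\mathbb EU'\tau'=\pi^{-1/2}$, while $\mathbb EU'^2=1$. The Cauchy–Schwarz inequality gives $\theta_2\ge1/(2\pi)$. Equality is attained by putting mass $1/(2\pi)$ at each of $(\sqrt\pi,1,0)$ and $(-\sqrt\pi,0,1)$, and dividing the rest equally between $(0,0,0)$ and $(0,1,1)$.

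## 5. Validity over the randomization alone

Lu, Yang and Wang hold the population fixed. Theorems 2 and 3 cannot be transferred to that framework.

Keep $\mathcal Y$, $Q_z$, $\theta_0$ and $\theta_\infty$ from Assumption 4. Draw $B$ once, with i.i.d. $\mathcal N(0,1/p)$ entries. Let $X=D\xi$, where $D\sim\mathrm{Bernoulli}(\eta)$ and $\xi\sim\mathcal N(0,I_p)$ are independent. Let $P_z(\cdot\mid X)=Q_z(\cdot\mid B^\top X)$.

**Theorem 4.** *In this model, let $\tilde\theta$ be randomization valid at level $a$.*

1. *If $\eta=1$ and $p/n\to\infty$, then $\limsup_n\mathbb P(\tilde\theta>\theta_0+\varepsilon)\le a$ for every $\varepsilon>0$.*
2. *If $\liminf_np/n>0$ and $\theta_0<\theta_\infty$, then there are $\eta,\varepsilon>0$ such that $\limsup_n\mathbb P\{\tilde\theta>\theta^*(P)-\varepsilon\}\le a$.*

For almost every sequence of matrices $B$, Theorem 2 applies to this model when $p\le n^{1+o(1)}$; see Section 6. Hence, for $\eta=1$ and $n\ll p\le n^{1+o(1)}$, the two frameworks are as far apart as possible. Random sampling yields the sharp bound, while randomization alone yields at most the covariate-free one.

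## 6. Justification of assumptions

Assumption 3 holds for binary outcomes that follow a logistic model in each arm, with coefficient vectors of bounded norm. Take $\phi_l(t)=\log(1+e^t)$ and $s_l(y)=y$. The covariates may have any sub-Gaussian law, with unknown and possibly singular covariance.

For Gaussian covariates, unknown links are covered by least squares, $\phi_l(t)=t^2/2$. Under Assumption 4, the coefficient of $1\{Y(z)=y\}$ is $B\,\mathbb E[U1\{Y(z)=y\}]$. The spanning condition, which is that of sliced inverse regression (Li, 1991), therefore implies Assumption 3. In Section 5 the coefficient is
$$B(B^\top B)^{-1}\,\mathbb E[B^\top X\,1\{Y(z)=y\}\mid D=1].$$
Since $B^\top B\to I_d$ almost surely, the same conclusion holds there.

## 7. Conclusion

With randomly sampled units, an experiment can certify how much the covariates reveal about individual effects even when it cannot learn which units are affected. Under Assumption 4, the exponent $\gamma$ determines exactly how many moments of the unlearned index can be used.

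Our results are asymptotic. The logarithmic factors were chosen to simplify the proofs, and we make no claim about accuracy at practical sample sizes. We have not treated the transition points $\gamma=1+1/(2j)$. We also have not determined the best randomization valid bound when $p/n$ has a finite positive limit.

# Supplement

Appendix A collects approximation and duality lemmas and proves Proposition 1. Appendices B–E prove Theorems 1–4 in order.

## Appendix A. Some useful lemmas

**Lemma A.1.** *Let $g$ be bounded and continuous on $\mathbb R^d\times\mathcal Y$, and let $\sigma,\varepsilon>0$. There are a polynomial $f(u,y)$ in $u$, with coefficients in $C(\mathcal Y)$, and a polynomial $r(u)$ such that $|g-f|\le r$ everywhere and $\mathbb E\,r(U)^2\le\varepsilon^2$ whenever $\|U\|_{\psi_2}\le\sigma$.*

*Proof.* Multiply $g$ by a continuous cutoff with values in $[0,1]$ that equals one on $[-M,M]^d$ and vanishes outside $[-2M,2M]^d$. Extend the product periodically in $u$. A Fejér mean $t$ of sufficiently high order satisfies
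$$|g-t|\le\varepsilon/3+2\|g\|_\infty|u|^2/M^2 .$$
Take $M$ so large that the last term has $L^2$ norm at most $\varepsilon/3$.

Replace each $\cos(\omega^\top u)$ and $\sin(\omega^\top u)$ in $t$ by its Taylor polynomial of degree $2l-1$. Each error is at most $(\omega^\top u)^{2l}/(2l)!$. Its $L^2$ norm is at most $(C\sigma|\omega|\sqrt l)^{2l}/(2l)!$, which tends to zero. Let $r$ be the sum of the resulting error bounds, with $l$ large. ∎

**Lemma A.2.** *Let $Q_z(\cdot\mid u)$ be weakly continuous, and let $\sigma,\varepsilon>0$. There are bounded continuous functions $g_z(u,y)$, Lipschitz in $u$ uniformly in $y$, such that $g_1(u,y_1)+g_0(u,y_0)\le c(y_1,y_0)$ and*
$$\sum_z\mathbb E\int g_z(U,y)\,Q_z(dy\mid U)\ge\mathbb E\,\mathrm{OT}(Q_1(\cdot\mid U),Q_0(\cdot\mid U))-\varepsilon$$
*whenever $\|U\|_{\psi_2}\le\sigma$.*

*Proof.* By Kantorovich duality (Villani, 2009, Theorem 5.10), each $u$ has an optimal pair of continuous potentials. Taking them to be $c$-transforms of each other and normalizing, we may bound both by $3\|c\|_\infty$. The transport value is continuous in $u$, so the pair is $\varepsilon/2$-optimal in a neighborhood of $u$.

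Cover the ball $|u|\le M$ by finitely many bounded neighborhoods of this kind. Use the pair $(-\|c\|_\infty,0)$ on the complement of the ball, and combine all pairs by a smooth partition of unity. Feasibility is preserved. The loss outside the ball is at most $7\|c\|_\infty\mathbb P(|U|>M)$, which is below $\varepsilon/2$ for large $M$. ∎

Under Assumption 4, let $\Pi$ be the law of $(U,Y(1),Y(0))$ with outcomes that are independent given $U$. Let $\mathcal V_K$ be the space of functions $f_1(u,y_1)+f_0(u,y_0)$, where each $f_z$ is a polynomial in $u$ of degree at most $K$. The next lemma is a version of classical moment duality (Isii, 1962).

**Lemma A.3.** *(i) $\theta_K=\max\{\int v\,d\Pi:v\in\mathcal V_K,\ v\le c\}$.*

*(ii) For every $\varepsilon>0$, there is a law $\Pi'$ satisfying (4) such that $\int c\,d\Pi'\le\theta_K+\varepsilon$ and $\Pi'-\Pi$ has a bounded, compactly supported density.*

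*Proof.* Let $\mathcal M$ be the cone of nonnegative measures on $\mathbb R^d\times\mathcal Y^2$ with bounded, compactly supported densities. Write $\bar\rho$ for the functional induced by a measure $\rho$ on the finite-dimensional space $\mathcal V_K$. Let $\mathcal C=\{\bar\rho:\rho\in\mathcal M\}$.

The point $\bar\Pi$ is interior to $\mathcal C$. Otherwise, separation would give a nonzero $v\in\mathcal V_K$ with $v\ge0$ and $\int v\,d\Pi\le0$. This is impossible because $\Pi$ has a positive density.

The function $H(\lambda):=\inf\{\int c\,d\rho:\rho\in\mathcal M,\ \bar\rho=\lambda\}$ is convex and positively homogeneous on $\mathcal C$. It is finite because $1\in\mathcal V_K$. It is therefore continuous at $\bar\Pi$ and has a subgradient $v$ there. By homogeneity, $H(\lambda)\ge\lambda(v)$ on $\mathcal C$, with equality at $\bar\Pi$. Hence $v\le c$, and
$$\int v\,d\Pi=H(\bar\Pi)\ge\theta_K .$$
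Conversely, (4) gives $\int v'\,d\Pi\le\theta_K$ for every $v'\in\mathcal V_K$ with $v'\le c$. This proves (i).

Let $\Pi_M$ be the restriction of $\Pi$ to $|u|\le M$. Then $H(\bar\Pi_M)\to\theta_K$ as $M\to\infty$. For (ii), take $M$ large and $\Pi'=\Pi-\Pi_M+\rho$, where $\rho$ nearly attains $H(\bar\Pi_M)$. ∎

*Proof of Proposition 1.* The claim about $\theta_0$ is its definition.

If $v\in\mathcal V_{2j+1}$ and $v\le c$, the homogeneous part of $v$ of degree $2j+1$ must vanish. The corresponding parts of $f_1$ and $f_0$ are then free of $y$ and cancel. Thus $v\in\mathcal V_{2j}$, and $\theta_{2j+1}=\theta_{2j}$.

Lemma A.3(i) gives $\theta_K\le\theta_{K+1}\le\theta_\infty$. For convergence, apply Lemma A.1 to the functions $g_z$ of Lemma A.2 and use the polynomial minorants $f-r$.

In the binary case, suppose that $\theta_K=\theta_\infty$, and let $v$ attain the maximum in Lemma A.3(i). Then $c-v\ge0$ has mean zero under the optimal conditional coupling. That coupling charges each of the four outcome pairs on a nonempty open set of values of $u$. So the four polynomials $c-v$ vanish identically. This forces $c(0,1)+c(1,0)=c(0,0)+c(1,1)$, which is false. ∎

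## Appendix B. Validity

Fix a certificate. In this appendix, constants do not depend on $P$. Let $T$ be the integral operator with kernel $k$ on $L^2(P_X)$.

**Lemma B.1.** *If $\|T\|>2\sqrt\kappa$, then Step 1 returns $-\infty$ with probability at least $1-C/\log n$.*

*Proof.* Let $g$ be a unit eigenfunction with eigenvalue $\lambda$, where $|\lambda|=\|T\|$. Then $|g|\le A/|\lambda|$. The average of $g^2$ over a block has mean one and variance at most $A^2/(\lambda^2m)\le1/\log n$.

The statistic $m^{-2}\sum_{i,i'}g(X_i)\Gamma_{ii'}g(X_{i'})$ has mean $\lambda$. Its variance is at most
$$\frac{2\lambda^2\,\mathbb Eg^4}{m}+\frac{A^2}{m^2}\le\frac{3A^2}m\le\frac{\lambda^2}{\log n}.$$
By Chebyshev's inequality, $\|\Gamma\|/m>|\lambda|/2$ except with probability $C/\log n$. ∎

Say that a random function $F$ on $\mathbb R^p$ has *order $e$* if, for all $g\in L^2(P_X)$,
$$\sup_x\mathbb EF(x)^2\le C\kappa^e,\qquad \operatorname{var}\int Fg\,dP_X\le C\kappa^e\|g\|_2^2/m .$$

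**Lemma B.2.** *(i) A product of independent functions of orders $e$ and $e'$ has order $e+e'$.*

*(ii) If $F$ has order $e$ and is independent of a block of arm $z$, then*
$$\operatorname{var}\Big\{\frac1m\sum_i\zeta(X_i,Y_i)F(X_i)\Big\}\le\frac{C\kappa^e}m\,\mathbb E\,\zeta(X,Y(z))^2 .$$

*Proof.* (i) Second moments multiply. For the variance, write
$$FF'-\mathbb EF\,\mathbb EF'=(F-\mathbb EF)F'+\mathbb EF\,(F'-\mathbb EF').$$
For the first term, condition on $F'$ and apply the variance bound for $F$ with test function $F'g$. For the second, apply the bound for $F'$ with test function $g\,\mathbb EF$.

(ii) The expected conditional variance given $F$ is at most $\mathbb E[\zeta^2F^2]/m$. The conditional mean is $\int F(x)\,\mathbb E[\zeta\mid X=x]\,dP_X$. Apply the two defining bounds. ∎

To analyze the trimming, we define an ideal procedure recursively. Let $G_j^*$ be (3) with $w_l^*G_l^*$ in place of $w_lG_l$. Let $\mu_j(x)$ be its mean given the earlier weights. Let $w_j^\circ$ be the weight of Step 2 computed from copies of $G_j^*$, and put
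$$w_j^*:=w_j^\circ\,1\{|\mu_j|\le3\kappa^{e_j/2}\},\qquad h_j^*:=w_j^*\mu_j .$$
Since distinct copies are independent given the weights,
$$\mu_j(x)=\mathbb E_P\Big[k(x,X)s_j(Y(z_j))\prod_{l\in I_j}h_l^*(X)\Big]. \tag{5}$$
Here $\mathbb E_P$ integrates over a new unit only. Put $\Psi^*:=\sum_z\mathbb E_Pf_z(h^*(X),Y(z))$. By (2),
$$\Psi^*\le\theta^*(P). \tag{6}$$

**Lemma B.3.** *If $\|T\|\le2\sqrt\kappa$, then for all large $n$,*
$$\mathbb P\big(|\hat\Psi-\Psi^*|>\sqrt{\kappa^e/m}\,\log n\big)\le C/\log^2n .$$

*Proof.* We show by induction that, given the weights, a new copy of $w_j^*G_j^*$ has order $e_j$. By Lemma B.2(i), the product over $I_j$ has order $e_j-1$; an empty product has order zero. Lemma B.2(ii) with $\zeta(x',y)=k(x,x')s_j(y)$ gives
$$\operatorname{var}G_j^*(x)\le C\kappa^{e_j-1}A^2/m=C\kappa^{e_j}/\log n . \tag{7}$$
Together with $|h_j^*|\le3\kappa^{e_j/2}$, this proves the second-moment bound.

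Next, $\int w_j^*G_j^*g\,dP_X$ is a block average with $\zeta(x',y)=s_j(y)\,T(w_j^*g)(x')$. Here $\mathbb E\zeta^2\le C\kappa\|g\|_2^2$. Lemma B.2(ii) completes the induction.

Given the weights, the ideal version of $\hat\Psi$ therefore has mean $\Psi^*$ and variance at most $C\kappa^e/m$.

It remains to compare the two procedures. By (7), each copy of $G_j^*(x)$ lies within $\kappa^{e_j/2}$ of $\mu_j(x)$ with probability at least $3/4$. Hoeffding's inequality gives, for each $x$,
$$\mathbb P\big(|\mathrm{median}-\mu_j(x)|>\kappa^{e_j/2}\big)\le n^{-(\log n)/4}. \tag{8}$$
Outside this event, $w_j^\circ(x)=w_j^*(x)$.

Each weight is evaluated only at units of later blocks, which are independent of it. By a union bound, $w_j^\circ=w_j^*$ at all those units and for all $j$, except with probability $Jn^{1-(\log n)/4}$. When this holds, induction on $j$ shows that the real and ideal procedures agree. Chebyshev's inequality finishes the proof. ∎

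*Proof of Theorem 1.* By Lemmas B.1 and B.3 and (6),
$$\varepsilon_{l,n}:=\sup_{p,P}\mathbb P\{L_l>\theta^*(P)\}\to0$$
for each fixed $l$. Choose $N_n\to\infty$ so slowly that $\sum_{l\le N_n}\varepsilon_{l,n}\to0$. ∎

## Appendix C. Sharpness

**Lemma C.1.** *Under Assumptions 1 and 2, fix a certificate of size $e$ with $\kappa^e\log^2n/m\to0$. Then $\hat\theta\ge\Psi(P)-o_{\mathbb P}(1)$.*

*Proof.* For any random variable $W$,
$$|\mathbb E[XW]|\le C\|W\|_2 . \tag{9}$$
By induction, $h_j(x)=v_j^\top x$ with $|v_j|\le C$. The same bound shows that $\Psi(P)$ is continuous in the coefficient functions, uniformly in $P$. So it suffices to prove $L-\Psi(P)\to0$ in probability for a certificate on the list.

We use a standard consequence of the net argument (Vershynin, 2018, Chapter 4). An $m\times l$ matrix with independent rows of sub-Gaussian norm at most $\sigma$ has operator norm at most $C\sigma(\sqrt m+\sqrt l+t)$, except with probability $2e^{-t^2}$.

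Call a sequence *negligible* if it is $O(n^{-b})$ for every $b$. We have $|X|\le C\sqrt{\bar p}$ except with negligible probability. Conditioning on $X$ then shows that $\mathbb P(|X^\top X'|>A)$ is negligible for an independent copy $X'$. In particular, $\|T\|\le C$, so Lemma B.3 applies.

The covariate matrix of the second block in Step 1 has norm at most $C\sqrt{\bar p}$ with probability tending to one. Given that block, the rows of the unclipped $\Gamma$ are independent vectors in $\mathbb R^m$ with sub-Gaussian norm at most $C\sqrt{\bar p}$. Hence $\|\Gamma\|\le C\sqrt{m\bar p}<m\sqrt\kappa$ with probability tending to one, and Step 1 is passed.

We now show by induction that $\mathbb E(h_j^*(X)-h_j(X))^2$ is negligible, where the expectation includes the weights. The variables $h_l^*(X)$, $h_l(X)$ and $X^\top X'$ have moments of every order that are bounded by powers of $n$. So (1), (5) and Hölder's inequality show that $\mathbb E(\mu_j(X)-h_j(X))^2$ is negligible. Since $\sqrt\kappa\ge\log^3n$, the event $|\mu_j(X)|>\kappa^{e_j/2}$ has negligible probability. By (8), $w_j^*(X)=1$ except with negligible probability. This completes the induction.

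It follows that $\Psi^*-\Psi(P)\to0$ in probability. Now apply Lemma B.3. ∎

**Lemma C.2.** *Under Assumptions 2 and 3, fix $l$ and $\varepsilon>0$. There are a program and a linear combination of its functions, both independent of $n$, that equals $\tilde b^\top x$ with*
$$|\tilde b|\le2|\beta_l|+1,\qquad\|\tilde b^\top X-\beta_l^\top X\|_2\le\varepsilon.$$

*Proof.* Drop the subscript $l$. Let $\Lambda$ be a constant upper bound on $\|\mathbb EXX^\top\|$. Consider population gradient descent,
$$b_0=0,\qquad b_{t+1}=b_t-\Lambda^{-1}\mathbb E\big[X\{\phi'(b_t^\top X)-s(Y(z))\}\big].$$
The loss is convex and $\Lambda$-smooth. So the update is nonexpansive, $|b_t-\beta|\le|\beta|$, and the excess loss is at most $\Lambda|\beta|^2/(2t)$ (Beck and Teboulle, 2009, Theorem 3.1).

The excess loss is the expected Bregman divergence of $\phi$ between $b_t^\top X$ and $\beta^\top X$. When both lie in $[-M,M]$, the divergence is at least $\frac12\min_{[-M,M]}\phi''$ times their squared difference. The complementary event contributes arbitrarily little to the mean squared difference for large $M$, by sub-Gaussianity. Hence $\|b_t^\top X-\beta^\top X\|_2\le\varepsilon/2$ for some $t$ independent of $n$.

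Since $\phi'$ is Lipschitz, truncation and Lemma A.1 give a polynomial $q$ with $\|q(b^\top X)-\phi'(b^\top X)\|_2\le\delta$ whenever $|b|\le2|\beta|+1$. Let $\tilde b_t$ be the iterates with $q$ in place of $\phi'$. For small $\delta$, nonexpansiveness and (9) give $|\tilde b_t-b_t|\le Ct\delta$.

Finally, expanding $q$ in monomials shows inductively that $\tilde b_t^\top x$ is a fixed linear combination of functions of the form (1). ∎

*Proof of Theorem 2.* By passing to subsequences, we may assume that $M_n\to M_\infty$. Fix $\varepsilon>0$, and take $g_z$ from Lemma A.2.

By Lemma C.2, there is a fixed program with a linear image $\tilde U=M_\infty(\tilde b_l^\top X)_l$ so close to $U$ in $L^2$ that, for large $n$,
$$\sum_z\mathbb E\,g_z(\tilde U,Y(z))\ge\theta^*(P)-2\varepsilon .$$
The norm $\|\tilde U\|_{\psi_2}$ is bounded. Replace each $g_z$ by its polynomial minorant $f-r$ from Lemma A.1. This gives a fixed certificate with $\Psi(P)\ge\theta^*(P)-6\varepsilon$.

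Since $\kappa=n^{o(1)}$, Lemma C.1 applies whatever the size of this certificate. Thus $\hat\theta\ge\theta^*(P)-o_{\mathbb P}(1)$. Theorem 1 gives the reverse inequality. ∎

## Appendix D. The staircase

Given a law of $(U,Y(1),Y(0))$, generate covariates by
$$X=BU+(I-BB^\top)\xi,\qquad\xi\sim\mathcal N(0,I_p),$$
with $\xi$ independent of the other variables. Under $\Pi$, the observed data follow Assumption 4.

**Lemma D.1.** *Let $\Pi'$ be as in Lemma A.3(ii), let $p/n\to\infty$, and put $\delta:=\sqrt{n/p}+p^{-1/4}$. If $B$ is uniform, the total variation distance between the laws of the observed data under $\Pi$ and $\Pi'$ is at most $C\sqrt n\,\delta^{K+1}\log^Cn$ for large $n$.*

*Proof. Step 1: reduction to the Gram matrix.* Condition on the assignment. Let $\mathbf U$ be the $n\times d$ matrix with rows $u_i$. The covariate matrix has the law of $[\mathbf U,\Xi]O$, where $\Xi$ is an $n\times(p-d)$ standard Gaussian matrix and $O$ is an independent Haar orthogonal matrix. Given its Gram matrix, its law does not depend on $\mathbf U$ or on the outcomes.

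It therefore suffices to compare the laws of $(\mathbf Y,\mathbf U\mathbf U^\top+S)$, where $\mathbf Y=(Y_i)_i$ and $S=\Xi\Xi^\top$. On the positive definite cone, $S$ has density
$$\mathsf w(S)\propto\det(S)^\nu e^{-\operatorname{tr}S/2},\qquad\nu=(p-d-n-1)/2 .$$
For large $n$, its extension by zero is $C^{K+1}$ with integrable derivatives. Fix a test function $\varphi$ with $|\varphi|\le1$, and put
$$F(\mathbf U,\mathbf Y):=\mathbb E_\Xi\,\varphi(\mathbf Y,\mathbf U\mathbf U^\top+S).$$

*Step 2: high-order scores.* Fix $\mathbf U$ and a unit vector $t\in\mathbb R^d$. Put $v=\mathbf Ut$ and $\Omega=S^{-1}$, and let $\mathbf e_i$ be the $i$th coordinate vector. Replacing $u_i$ by $u_i+st$ adds
$$E_i(s)=s(\mathbf e_iv^\top+v\mathbf e_i^\top)+s^2\mathbf e_i\mathbf e_i^\top$$
to the Gram matrix. The determinant formula for a rank-two update gives, near $s=0$,
$$\frac{\mathsf w(S-E_i(s))}{\mathsf w(S)}=(1-2sb_1-s^2b_2)^\nu\,e^{sv_i+s^2/2}, \tag{10}$$
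where $b_1=(\Omega v)_i$ and $b_2=(1+v^\top\Omega v)\Omega_{ii}-b_1^2$.

Let $\ell_i$ be the derivative of (10) of order $K+1$ at zero. Writing $\partial_{i,t}$ for differentiation in $u_i$ along $t$, we have
$$\partial_{i,t}^{K+1}F=\mathbb E_\Xi[\varphi\,\ell_i]. \tag{11}$$

*Step 3: size of one score.* Put $R=1+\max_i|u_i|$. Write $V=O_*(x)$ if, for every $q\ge2$ and large $n$,
$$\|V\|_{q}+\|\nabla V\|_{q}\le C_qR^{C}x,$$
where norms and gradients refer to $\Xi$. By Hölder's inequality, such bounds multiply.

We have $\mathbb E\Omega=I/(2\nu)$. For an $n\times N$ standard Gaussian matrix with $N\ge n+4$, Halko, Martinsson and Tropp (2011, Proposition 10.4) bound the pseudoinverse by
$$\mathbb P\Big\{\|\Xi^\dagger\|\ge\frac{\mathrm e\sqrt N}{N-n+1}\,x\Big\}\le x^{-(N-n+1)},\qquad x\ge1 .$$
Hence $\mathbb E\|\Omega\|^q\le C_qp^{-q}$.

For unit vectors $x,y$, direct differentiation gives $|\nabla(x^\top\Omega y)|\le2\|\Omega\|^{3/2}$. The Gaussian inequality $\|V-\mathbb EV\|_q\le C_q\|\nabla V\|_q$ (Pisier, 1986) then yields
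$$2\nu\,x^\top\Omega y=x^\top y+O_*(p^{-1/2}).$$
Since $|v|\le R\sqrt n$ and $p^{-1/2}\le\delta^2$, it follows that
$$2\nu b_1=v_i+O_*(\delta),\qquad v^\top\Omega v=O_*(\delta^2),\qquad2\nu b_2=1+O_*(\delta^2).$$
In particular, $b_1$ and $b_2$ are $O_*(1/p)$.

The logarithm of (10) is
$$s(v_i-2\nu b_1)+\frac{s^2}2(1-2\nu b_2)-\nu\sum_{l\ge2}\frac{(2sb_1+s^2b_2)^l}l .$$
A term of the last sum contributes to $s^j$ only if $l\ge j/2$. Its coefficient is $O_*(p^{1-l})$, and
$$p^{1-l}\le p^{-l/2}\le p^{-j/4}\le\delta^j.$$
So the coefficient of $s^j$ in the logarithm is $O_*(\delta^j)$ for every $j\ge1$. Exponentiating gives
$$\ell_i=O_*(\delta^{K+1}). \tag{12}$$

*Step 4: near orthogonality.* The matrix $E_i(s)$ changes only row and column $i$. By (11), $\ell_i$ is thus orthogonal to every bounded function of the remaining principal submatrix of $S$. By rotation invariance, the law of $S$ given the other rows of $\Xi$ depends only on that submatrix. So $\ell_i$ has mean zero given those rows.

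Its Hoeffding decomposition over the rows of $\Xi$ therefore has the form $\ell_i=\sum_{\mathcal A\ni i}\ell_{i,\mathcal A}$. For any numbers $\omega_i$,
$$\mathbb E_\Xi\Big(\sum_i\omega_i\ell_i\Big)^2\le\sum_i\omega_i^2\sum_{\mathcal A}|\mathcal A|\,\mathbb E\ell_{i,\mathcal A}^2\le\sum_i\omega_i^2\,\mathbb E|\nabla\ell_i|^2\le CR^C\delta^{2K+2}\sum_i\omega_i^2 . \tag{13}$$
The first inequality is Cauchy–Schwarz within each $\mathcal A$. For the second, the inner sum equals the sum over rows of the expected conditional variance of $\ell_i$ in that row, and the Gaussian Poincaré inequality applies. The third is (12).

*Step 5: interpolation.* For fixed $z$ and $y$, let $\Delta$ be the signed measure in $u$ that $\Pi'-\Pi$ assigns to $\{y_z=y\}$. It has a bounded density supported in a ball, and it annihilates polynomials of degree at most $K$.

Let $x$ be uniform on that ball. For $g\in C^{K+1}$, Taylor's formula gives
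$$\int g\,d\Delta=\mathbb E_x\int\!\!\int_0^1\frac{(1-s)^K}{K!}\,D^{K+1}g\big((1-s)x+su\big)[u-x]^{K+1}\,ds\,\Delta(du).$$
Under the product of the uniform law and $|\Delta|$, the point $(1-s)x+su$ has a density bounded uniformly in $s$. To see this, integrate first in $x$ if $s\le1/2$, and first in $u$ otherwise. Also, mixed derivatives of order $K+1$ are linear combinations of pure derivatives along a fixed finite set of directions $t$. Hence
$$\int g\,d\Delta=\sum_t\int\partial_t^{K+1}g(u)\,\rho_{t,z,y}(u)\,du, \tag{14}$$
where the functions $\rho_{t,z,y}$ are bounded and supported in the ball.

Let $\Pi_\lambda=(1-\lambda)\Pi+\lambda\Pi'$. On the ball, the density of $(U,Y(z))$ under $\Pi_\lambda$ is at least $(1-\lambda)/C$. Let $\omega_{i,t}$ be $\rho_{t,Z_i,Y_i}(u_i)$ divided by that density. Then $\mathbb E_\lambda\omega_{i,t}^2\le C/(1-\lambda)$. Differentiating the product measure and using (11) and (14),
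$$\frac d{d\lambda}\mathbb E_\lambda\varphi=\sum_t\mathbb E_\lambda\Big[\varphi\sum_i\omega_{i,t}\,\ell_{i,t}\Big],$$
where $\ell_{i,t}$ is the score in direction $t$.

The weight $\omega_{i,t}$ vanishes unless $u_i$ lies in the ball. The other $u_{i'}$ are independent of it and have Gaussian tails. Therefore $\mathbb E_\lambda[R^C\omega_{i,t}^2]\le C\log^Cn/(1-\lambda)$. By (13), the derivative is at most
$$C\sqrt n\,\delta^{K+1}(1-\lambda)^{-1/2}\log^Cn$$
in absolute value. Integrating over $\lambda\in(0,1)$ proves the lemma. ∎

*Proof of Theorem 3.* For part 2, take $K=2j+1$, and take $\Pi'$ from Lemma A.3(ii). By Proposition 1, its cost is at most $\theta_{2j}+\varepsilon$. Moreover,
$$n\delta^{2K+2}\le C\{n(n/p)^{2j+2}+n/p\},$$
which tends to zero polynomially because $\gamma>1+1/(2j+2)$. Under $\Pi'$, validity gives $\mathbb P(\tilde\theta>\theta_{2j}+\varepsilon)\le a+o(1)$, uniformly in $B$. Lemma D.1 transfers this bound to $\Pi$.

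For part 1, choose $d$ pairs $(z_l,y_l)$ such that the vectors $\lambda_l=\mathbb E[U1\{Y(z_l)=y_l\}]$ form a basis. The program with $s_l=1\{\cdot=y_l\}$ and $I_l=\varnothing$ has $h_l(X)=\lambda_l^\top U$. By Lemma A.3(i), there is thus a certificate of size at most $2j$ and value $\theta_{2j}$. Since $\gamma<1+1/(2j)$,
$$\kappa^{2j}/m=n^{2j(\gamma-1)-1+o(1)}$$
tends to zero polynomially. Lemma C.1 gives $\hat\theta\ge\theta_{2j}-o_{\mathbb P}(1)$.

Finally, $\hat\theta$ uses the covariates only through inner products, so its law does not depend on $B$. Theorem 1 and part 2 with $a=0$ give the reverse inequality. ∎

## Appendix E. Randomization validity

*Proof of Theorem 4.* Let $\mathcal S=\{i:D_i=1\}$, and let $\mathbf G=(\xi_i^\top\xi_{i'}/p)_{i,i'\in\mathcal S}$. Fix $\rho\in(0,1)$. If $\limsup_n\eta n/p$ is small enough, the eigenvalues of $\mathbf G$ lie in $[1-\rho,1+\rho]$ with probability tending to one (Vershynin, 2018, Theorem 4.6.1). We work on this event.

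Given the covariates, the $d$ coordinates of $(B^\top X_i)_{i\in\mathcal S}$ are independent $\mathcal N(0,\mathbf G)$ vectors. We may therefore represent the indices as
$$V_i+\sqrt{1-\rho}\,\zeta_i .$$
Here the $\zeta_i$ are i.i.d. standard normal vectors, independent of $V=(V_i)$, and each coordinate of $V$ is Gaussian with covariance $\mathbf G-(1-\rho)I\preceq2\rho I$. Given the covariates, $V$ and the assignment, the observed outcomes are independent. For $i\in\mathcal S$, the law in arm $z$ is
$$Q_z^\rho(\cdot\mid V_i):=\mathbb E_\zeta\,Q_z\big(\cdot\mid V_i+\sqrt{1-\rho}\,\zeta\big).$$

Construct a second population with the same covariates. Given $V$, draw the pairs of potential outcomes independently across units. For $i\in\mathcal S$, use an optimal coupling of $Q_1^\rho(\cdot\mid V_i)$ and $Q_0^\rho(\cdot\mid V_i)$. For $i\notin\mathcal S$, use an optimal coupling of $Q_1(\cdot\mid0)$ and $Q_0(\cdot\mid0)$, whose cost we call $t_0$. This population is independent of the assignment, and its observed data have exactly the original law.

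The transport cost between $Q_1^\rho(\cdot\mid v)$ and $Q_0^\rho(\cdot\mid v)$ is bounded and continuous in $(v,\rho)$. It equals $\theta_0$ at $(0,0)$. So, for any $\varepsilon'>0$ and all small $\rho$, it is at most $\theta_0+\varepsilon'/2+C_{\varepsilon'}|v|^2$. Also, $|\mathcal S|^{-1}\sum_i|V_i|^2\le3d\rho$ with probability tending to one. For small $\rho$, the law of large numbers shows that the average cost of the second population is at most
$$(1-\eta)t_0+\eta(\theta_0+\varepsilon')+o_{\mathbb P}(1).$$
Conditioning on that population shows that $\tilde\theta$ exceeds its average cost with probability at most $a+o(1)$.

For part 1, every $\rho$ is allowed, so take $\eta=1$ and $\varepsilon'<\varepsilon$.

For part 2, take $\varepsilon'=(\theta_\infty-\theta_0)/2$, then choose $\rho$, and then take $\eta$ small enough. Since $B^\top B\to I_d$, we have $\theta^*(P)\to(1-\eta)t_0+\eta\theta_\infty$. The claim holds for any $\varepsilon<\eta\varepsilon'$. ∎
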